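\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{When Can Data Variability Be Quantified?\\
A Converse for Batching and Influence Functions\\ under Moment-Based Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data variance of a deep ensemble is the part of its epistemic uncertainty that retraining cannot average away. Influence functions and batching both estimate it through a linear approximation, and we ask whether any method can do without one. We consider training procedures that see the data through finitely many empirical moments, with data from a corresponding continuous exponential family. At almost every distribution where \emph{some} variance estimator is consistent, we prove that either the ensemble is asymptotically linear and batching is valid too, or the variance decays more slowly than every power of the sample size $n$. With one moment, the first alternative forces an influence function to exist. With two moments it does not. We then study large-step gradient descent with predictions averaged over an infinitely long run. For a two-neuron ReLU network with tied weights, every estimator of the data variance is inconsistent at almost every input variance in an open interval. For a quadratic-activation network of any width, the data variance is at least $n^{-1/2}$, up to logarithms, for a set of label means of positive measure.
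\end{abstract}

\section{Introduction}

The prediction of a trained network changes when we redraw the random seed, and also when we redraw the training set. Huang, Lam and Zhang \cite{HLZ21} call these effects \emph{procedural} and \emph{data} variability. They show that ensembling shrinks only the first, and they propose two tools that account for the second:
\begin{enumerate}[leftmargin=*]
\item \emph{Influence function:} Differentiate the infinite ensemble with respect to the data distribution. Their guarantee assumes Hadamard differentiability.
\item \emph{Batching:} Train on $K$ disjoint parts of the data and rescale the sample variance. Their guarantee assumes asymptotically Gaussian data noise with variance proportional to $1/n$.
\end{enumerate}
Both tools can be justified in the neural tangent kernel (NTK) regime \cite{HLZ23}. Outside it, there are two natural hopes. The assumptions might be artifacts of these particular tools, so that a better estimator would not need them. Or they might hold automatically at typical distributions, because averaging over the initialization smooths the predictor. We show that the first hope is essentially false for a broad class of procedures, and that the second fails already for very simple networks.

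Our results concern \emph{moment-based} training, in which the ensemble is a fixed function of $k$ empirical moments and the data come from a continuous exponential family generated by these moments. The function need only be measurable and square integrable. The variance estimator may know this function and the family, and may retrain without limit. Our contributions are as follows:\\
(1) At almost every distribution where some estimator is consistent, the data variance is either $n^{-1+o(1)}$ or $n^{o(1)}$. In the first case the ensemble is asymptotically linear and normal (Theorem \ref{thm:main}), and batching is valid (Theorem \ref{thm:batch}).\\
(2) For $k=1$, the first case implies that an influence function exists (Theorem \ref{thm:IF}). This fails for $k=2$, and the second case does occur (Proposition \ref{prop:sharp}).\\
(3) We give two examples of time-averaged, large-step gradient descent. In one, every estimator of the data variance fails at almost every distribution in an interval (Theorem \ref{thm:relu}). In the other, the data variance is at least $n^{-1/2-o(1)}$ on a set of positive measure (Theorem \ref{thm:quad}).

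\textbf{Related Work.} The results of \cite{HLZ21,HLZ23} are sufficient conditions. He and Lam \cite{HL24} prove that batching gives optimal intervals under a budget of model runs, taking a central limit theorem as given. We derive the central limit theorem from the existence of a variance estimator. The negative results we know of for nonsmooth functionals concern a particular method such as the bootstrap \cite{FS19}, or demand good behavior throughout a shrinking neighborhood of an irregular point \cite{LP06,HP12}. Ours concerns all methods and ordinary pointwise consistency. Closest in spirit are \cite{Beran97,PvZ96,vZ99}, which relate consistent estimation of a sampling distribution to its stability under local alternatives. The first step of our proof follows that tradition, which goes back to Le Cam. To our knowledge, the passage from stability of the variance to linearity is new.

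The differentiability of time averages in a parameter is studied in dynamics under the name \emph{linear response}. De Lima and Smania \cite{dLS} show that for transversal piecewise expanding unimodal families, nondegenerate averages are not Lipschitz on any set of positive measure. The roughness in our ReLU example is an instance of their phenomenon, for which we include a short direct proof. The new conclusion there is the statistical impossibility. Smooth unimodal families are studied in \cite{BBS,Thunberg}, and our use of periodic windows follows the idea of \cite{Thunberg}. Cubic maps for gradient descent appear in \cite{CBGA}, and time averages of nonconvergent training in \cite{CLGJ}.

\section{Statistical Framework of Data Variability}

Let $Z_i=(X_i,Y_i)$, $i\le n$, be i.i.d.\ with empirical distribution $\hat\pi_n$. As in \cite{HLZ21}, $h(\Gamma,\hat\pi_n;x_0)$ denotes the prediction at a test point $x_0$ after training with procedural randomness $\Gamma$. The infinite ensemble is $T(\hat\pi_n)=\E[h(\Gamma,\hat\pi_n;x_0)\mid\hat\pi_n]$. An ensemble of $m'$ networks has variance
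\[
\Var T(\hat\pi_n)+\frac1{m'}\,\E\big[\Var(h(\Gamma,\hat\pi_n;x_0)\mid\hat\pi_n)\big].
\]
The first term is the \emph{data variance}.

\begin{assumption}[Moment-based training]\label{a1}
There are measurable maps $\psi$, with values in $\R^k$, and $g:\R^k\to\R$, neither depending on $n$, such that $T(\hat\pi_n)=g(M_n)$ with $M_n=\frac1n\sum_{i}\psi(Z_i)$.
\end{assumption}

This covers full-batch training of any network with polynomial activations on the square loss, with any initialization, penalty and step sizes that do not depend on the sample. It covers square-loss training of every architecture if each $Z_i$ is one replicate of a fixed finite design. Some such restriction is needed. For continuous data, $n$ can be read off $\hat\pi_n$, so $n^{1/4}$ times a sample mean is also a functional, and its variance, of order $n^{-1/2}$, is easy to estimate.

\begin{assumption}[Continuous exponential family]\label{a2}
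The data distribution is $\pi_\mu(dz)\propto e^{\vartheta\cdot\psi(z)}\pi_*(dz)$, where $\vartheta$ ranges over an open set and $\mu=\E\psi(Z)$ indexes the family. Under each $\pi_\mu$, some $M_r$ has a bounded Lebesgue density, and $\E_\mu g(M_n)^2<\infty$ for all $n$.
\end{assumption}

Then $\Sigma_\mu=\operatorname{Cov}_\mu\psi(Z)$ is invertible and $\mu\mapsto\vartheta$ is a diffeomorphism. ``Almost every'' (a.e.) refers to Lebesgue measure on $\mu$. Write
\[
e_n(\mu)=\E_\mu g(M_n),\qquad V_n(\mu)=\Var_\mu g(M_n),\qquad \zeta_n=\sqrt n\,\Sigma_\mu^{-1/2}(M_n-\mu).
\]
An \emph{estimator} $\hat V_n$ is any measurable function of the data and of independent randomness. It is \emph{consistent at $\mu$} if $V_n(\mu)>0$ for large $n$ and $\hat V_n/V_n(\mu)\to1$ in probability under $\pi_\mu$. An estimator designed for arbitrary distributions is in particular an estimator in this sense.

\section{A Dichotomy for Estimable Data Variance}

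Let $a_n=\E_\mu[\zeta_n\,g(M_n)]/\sqrt{V_n}$. Then $\rho_n=|a_n|^2\in[0,1]$ is the share of the data variance explained by linear regression on $M_n$.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{a1} and \ref{a2} hold, and let $\hat V_n$ be any estimator. At a.e.\ $\mu$ where $\hat V_n$ is consistent, exactly one of the following holds.
\begin{itemize}[leftmargin=2.3em]
\item[\rm(L)] \emph{Linear case.} $\rho_n\to1$, and $V_m/V_n\to t$ whenever $n\to\infty$ and $n/m\to t\in(0,\infty)$. Moreover,
\[
\frac{g(M_n)-g(\mu)}{\sqrt{V_n}}=a_n\cdot\zeta_n+o_{L^2}(1)\ \Rightarrow\ \mathcal N(0,1).
\]
In particular, $V_n=n^{-1+o(1)}$.
\item[\rm(S)] \emph{Slow case.} $\rho_n\to0$, and $V_m/V_n\to1$ whenever $n\to\infty$ and $n/m\to t\in(0,\infty)$. In particular, $V_n=n^{o(1)}$.
\end{itemize}
\end{theorem}

So if the data variance can be estimated, then doubling the data asymptotically either halves it or leaves it unchanged. If $V_n=n^{-\alpha+o(1)}$ with $\alpha\notin\{0,1\}$ on some set of distributions, every estimator fails almost everywhere on that set. Null sets must be excluded, since the deterministic sequence $V_n(\mu_0)$ is consistent at $\mu_0$ whenever it is positive.

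The idea of the proof is as follows. Parameters within $O(n^{-1/2})$ of each other cannot be told apart, so $V_n$ must be nearly constant on that scale. After rescaling, the variance solves a heat equation whose source is the squared gradient of the mean. This gradient must then have constant length, which forces the mean to be affine. Hence $g$ looks locally like a linear function plus noise of infinitely high frequency. The share of this noise can only grow with $n$, so it tends to $0$ or to $1$. All proofs are in Appendix \ref{app}.

\section{Necessity of the Influence Function}

Case (L) allows the slope of the linear approximation to drift with $n$. With a single moment, the slope must converge.

\begin{theorem}\label{thm:IF}
In the setting of Theorem \ref{thm:main}, let $k=1$. At a.e.\ $\mu$ where $\hat V_n$ is consistent and {\rm(L)} holds, there is a finite $\gamma(\mu)$, possibly zero, such that $IF(z)=\gamma(\mu)(\psi(z)-\mu)$ satisfies
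\[
\sqrt n\,\big(g(M_n)-g(\mu)\big)=\frac1{\sqrt n}\sum_{i=1}^n IF(Z_i)+o_{L^2}(1),
\qquad nV_n\to\int IF^2\,d\pi_\mu .
\]
\end{theorem}

This is the variance formula that \cite{HLZ21} obtains from Hadamard differentiability. Neither the slow case nor the condition $k=1$ can be removed:

\begin{proposition}\label{prop:sharp}
Let $\psi(Z)\sim\mathcal N(\mu,I_k)$.
\begin{itemize}[leftmargin=2.3em]
\item[\rm(a)] For $k=1$, there is a bounded continuous $g$ with $V_n(\mu)\sim\frac16(\log_2\sqrt n)^{-3}$ for every $\mu$. This deterministic sequence is thus a consistent estimator everywhere.
\item[\rm(b)] For $k=2$, there is a bounded continuous $g$ such that, at a.e.\ $\mu$, {\rm(L)} holds and $nV_n\to\infty$.
\end{itemize}
\end{proposition}

\section{Universality of Batching}

Split the data into $K$ batches of size $l=\lfloor n/K\rfloor$, with moments $M^{(1)},\dots,M^{(K)}$. Let the batch outputs be $H_i=g(M^{(i)})+\tau_nW_i$, where $\tau_n\ge0$ is any sequence and the $W_i$ are standard normal, independent of each other and of the data. This is the model of procedural noise used in \cite{HLZ21}. The choice $\tau_n=0$ corresponds to an infinite ensemble on each batch. Let $\bar H$ and $S^2$ be the sample mean and variance of the $H_i$.

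\begin{theorem}\label{thm:batch}
Suppose Assumptions \ref{a1} and \ref{a2} hold. If {\rm(L)} holds at $\mu$, then for each fixed $K\ge2$,
\[
\frac{S^2/K}{V_n+\tau_n^2/K}\Rightarrow\frac{\chi^2_{K-1}}{K-1},\qquad
\frac{\bar H-g(\mu)}{S/\sqrt K}\Rightarrow t_{K-1}.
\]
For $\tau_n=0$, there is a sequence $K_n\to\infty$, depending on $g$ and the family but not on $\mu$, such that $S^2/K_n$ is consistent at a.e.\ $\mu$ where {\rm(L)} holds.
\end{theorem}

Consider the distributions at which $V_n\le n^{-c}$ for some $c>0$ and infinitely many $n$. By Theorems \ref{thm:main} and \ref{thm:batch}, batching is consistent at almost every such distribution at which any given competitor is. By Proposition \ref{prop:sharp}(b), it can be consistent almost everywhere even though no square-integrable influence function exists.

\section{Examples}

We train by full-batch gradient descent on $\frac1n\sum_i(h_w(X_i)-Y_i)^2$ with a constant step size. The initial weights are i.i.d.\ uniform on $[-1,1]$. The output is the prediction at $x_0=1$ averaged over checkpoints:
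\begin{equation}\label{eq:out}
h(\Gamma,\hat\pi_n;1)=\limsup_{t\to\infty}\frac1t\sum_{s<t}\min\{h_{w_s}(1),3\}.
\end{equation}
The cap keeps the output finite on samples where training diverges. It is inactive when $M_n$ is close to the values of $\mu$ below. Both examples satisfy Assumptions \ref{a1} and \ref{a2} with $k=1$. Their step sizes make the minimizer unstable, so they lie outside the NTK regime and do not contradict \cite{HLZ21,HLZ23}.

\subsection{A ReLU Network Whose Data Variance Cannot Be Estimated}

\begin{theorem}\label{thm:relu}
Let $h_w(x)=\mathrm{ReLU}(wx)+\mathrm{ReLU}(-wx)$, $X\sim\mathcal N(0,\mu)$ and $Y=|X|$. Use step size $1/2$ and the output \eqref{eq:out}. Then every estimator of the data variance is inconsistent at a.e.\ $\mu\in(8/3,3)$.
\end{theorem}

The labels are noiseless, the model is well specified, and the only unknown is one scalar that can be estimated at rate $n^{-1/2}$. The theorem rules out convergence of $\hat V_n/V_n$ to $1$. It does not assert a large error at every sample size.

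\subsection{A Wide Network with Large Data Variance}

\begin{theorem}\label{thm:quad}
Let $h_w(x)=\frac1N\sum_{j=1}^N(w_jx)^2$ for any width $N$. Let $X$ be uniform on $\{\pm1\}$, and let $Y\sim\mathcal N(\mu,1)$ be independent of $X$. Use step size $N/4$ and the output \eqref{eq:out}. There is a set of $\mu$ of positive measure, with density one on the left of $3\sqrt3/2-1$, on which
\[
V_n(\mu)\ge n^{-1/2}(\log n)^{-C(\mu)}\quad\text{for some $C(\mu)<\infty$ and all large $n$}.
\]
\end{theorem}

Any formula $\sigma^2/n$ is therefore too small on this set by a factor of at least $n^{1/2-o(1)}$. By Theorem \ref{thm:main}, each estimator is also inconsistent at a.e.\ point of the set, except possibly where $V_n=n^{o(1)}$. We do not rule out that exception for this example.

\section{Concluding Remarks}

For moment-based training with polynomially decaying data variance, the range of validity of batching cannot be enlarged by more than a null set. With one moment, the same is true of the influence function formula. When these fail, a consistent estimate requires a change in the training procedure itself. Extensions to procedures that use infinitely many moments, or whose tuning depends on $n$, remain open.

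\begin{thebibliography}{99}\small
\bibitem{HLZ21} Z. Huang, H. Lam, H. Zhang. Quantifying epistemic uncertainty in deep learning. arXiv:2110.12122.
\bibitem{HLZ23} Z. Huang, H. Lam, H. Zhang. Efficient uncertainty quantification and reduction for over-parameterized neural networks. \emph{NeurIPS}, 2023.
\bibitem{HL24} S. He, H. Lam. Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.
\bibitem{FS19} Z. Fang, A. Santos. Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.}, 2019.
\bibitem{LP06} H. Leeb, B. P\"otscher. Can one estimate the conditional distribution of post-model-selection estimators? \emph{Ann. Statist.}, 2006.
\bibitem{HP12} K. Hirano, J. Porter. Impossibility results for nondifferentiable functionals. \emph{Econometrica}, 2012.
\bibitem{Beran97} R. Beran. Diagnosing bootstrap success. \emph{Ann. Inst. Statist. Math.}, 1997.
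\bibitem{PvZ96} H. Putter, W. van Zwet. Resampling: consistency of substitution estimators. \emph{Ann. Statist.}, 1996.
\bibitem{vZ99} E. van Zwet, W. van Zwet. A remark on consistent estimation. \emph{Math. Methods Statist.}, 1999.
\bibitem{dLS} A. de Lima, D. Smania. Central limit theorem for the modulus of continuity of averages of observables on transversal families of piecewise expanding unimodal maps. arXiv:1503.01423.
\bibitem{BBS} V. Baladi, M. Benedicks, D. Schnellmann. Whitney--H\"older continuity of the SRB measure for transversal families of smooth unimodal maps. arXiv:1302.3191.
\bibitem{Thunberg} H. Thunberg. Unfolding of chaotic unimodal maps and the parameter dependence of natural measures. \emph{Nonlinearity}, 2001.
\bibitem{CBGA} X. Chen, K. Balasubramanian, P. Ghosal, B. Agrawalla. From stability to chaos: analyzing gradient descent dynamics in quadratic regression. \emph{TMLR}, 2024.
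\bibitem{CLGJ} N. Chandramoorthy, A. Loukas, K. Gatmiry, S. Jegelka. On the generalization of learning algorithms that do not converge. \emph{NeurIPS}, 2022.
\bibitem{BR} R. Bhattacharya, R. Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.
\bibitem{ITN} S. Ito, S. Tanaka, H. Nakada. On unimodal linear transformations and chaos I. \emph{Tokyo J. Math.}, 1979.
\bibitem{LY} T.-Y. Li, J. Yorke. Ergodic transformations from an interval into itself. \emph{Trans. AMS}, 1978.
\bibitem{BM} K. Brucks, M. Misiurewicz. The trajectory of the turning point is dense for almost all tent maps. \emph{Ergodic Theory Dynam. Systems}, 1996.
\bibitem{GS} B. Gao, W. Shen. Summability implies Collet--Eckmann almost surely. arXiv:1111.3720.
\bibitem{dMvS} W. de Melo, S. van Strien. \emph{One-Dimensional Dynamics}. Springer, 1993.
\bibitem{NS} T. Nowicki, D. Sands. Non-uniform hyperbolicity and universal bounds for S-unimodal maps. \emph{Invent. Math.}, 1998.
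\bibitem{RL} J. Rivera-Letelier. Asymptotic expansion of smooth interval maps. arXiv:1204.3071.
\bibitem{FRL} C. Favre, J. Rivera-Letelier. \'Equidistribution quantitative des points de petite hauteur sur la droite projective. \emph{Math. Ann.}, 2006.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Auxiliary symbols are local to each proof.

\subsection{General Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\phi$ be the standard normal density on $\R^k$, and let $P_t$ denote convolution with the $\mathcal N(0,tI)$ density.

\emph{Step 1: The variance is locally constant.}
By Egorov's theorem, the set where $\hat V_n$ is consistent is, up to a null set, a countable union of sets $E$ on which $\E_\mu\min\{1,|\hat V_n/V_n(\mu)-1|\}\to0$ uniformly. Fix such a set $E$ and a density point $\mu\in E$ at which $g$ is approximately continuous. Almost every point of $E$ qualifies. After a linear change of $\psi$, assume $\Sigma_\mu=I$.

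Let $\mu_n(h)$ be the mean corresponding to the natural parameter $\vartheta(\mu)+h/\sqrt n$. By density, for every $h\in\R^k$ there are $h_n\to h$ with $\mu_n(h_n)\in E$ for all large $n$. The sample laws under $\mu_n(h_n)$ and $\mu$ are mutually contiguous. So under $\mu_n(h_n)$, both $\hat V_n/V_n(\mu)$ and $\hat V_n/V_n(\mu_n(h_n))$ tend to $1$ in probability. Therefore
\begin{equation}\label{eq:flat}
V_n(\mu_n(h_n))/V_n(\mu)\to1 .
\end{equation}

\emph{Step 2: Rescaled limits.}
Let $g_n(x)=(g(\mu+x/\sqrt n)-e_n)/\sqrt{V_n}$, and let $q_n$ be the density of $\zeta_n$ under $\mu$. Then $\int g_nq_n=0$ and $\int g_n^2q_n=1$. Since some $M_r$ has a bounded density, the local limit theorem \cite[Theorem 19.1]{BR} gives $q_n\to\phi$ uniformly. Under $\mu_n(h)$, the same statistic $\zeta_n$ has density $q_n(x)e^{h\cdot x-\kappa_n(h)}$, where $\kappa_n(h)\to|h|^2/2$ locally uniformly. Put
\[
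u_n(h)=\int g_nq_ne^{h\cdot x-\kappa_n(h)}dx,\qquad s_n(h)=\int g_n^2q_ne^{h\cdot x-\kappa_n(h)}dx .
\]
Then $s_n(h)-u_n(h)^2=V_n(\mu_n(h))/V_n(\mu)$. By Cauchy--Schwarz, $u_n(h)^2\le e^{\kappa_n(2h)-2\kappa_n(h)}$. Hence $s_n(h_n)$ is bounded for the sequences in \eqref{eq:flat}. Taking for $h$ large positive and negative multiples of the coordinate vectors gives
\begin{equation}\label{eq:tail}
\limsup_n\int g_n^2q_ne^{R|x|}dx<\infty\quad\text{for every }R.
\end{equation}

The $g_n$ are eventually bounded in $L^2$ on each ball. So every sequence of sample sizes tending to infinity has a subsequence along which $g_n\to G$ weakly in $L^2_{\rm loc}$ and $g_n^2\,dx\to\nu$ vaguely, where $\nu\ge G^2dx$. Call $(G,\nu)$ a \emph{limit pair}. The bound \eqref{eq:tail} gives $\int e^{R|x|}\phi\,d\nu<\infty$ for all $R$ and controls the tails of the integrals above. Thus $u_n\to P_1G$ and $s_n\to P_1\nu$ locally uniformly, and $a_n\to\int xG\phi$. By \eqref{eq:flat}, every limit pair satisfies
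\begin{equation}\label{eq:one}
P_1\nu-(P_1G)^2\equiv1,\qquad P_1G(0)=0 .
\end{equation}

\emph{Step 3: Changing the sample size.}
Fix a subsequence with limit pair $(G,\nu)$, and let $m=m(n)$ satisfy $n/m\to t\in(0,1]$. Pass to a further subsequence along which $g_m$ has a limit pair $(\tilde G,\tilde\nu)$. We have
\[
g_m(x)=A_n\,g_n\big(\sqrt{n/m}\,x\big)+B_n,\qquad A_n=\sqrt{V_n/V_m},\quad B_n=(e_n-e_m)/\sqrt{V_m}.
\]
Let $\chi$ be a continuous probability density with compact support. The variance of $g_m$ under $\chi$ tends to $\int\chi\,d\tilde\nu-(\int\chi\tilde G)^2$. If this vanishes, then on $\{\chi>0\}$ the function $\tilde G$ is constant and $\tilde\nu=\tilde G^2dx$. By \eqref{eq:one} this cannot hold on all of $\R^k$, so the limit is positive once $\chi>0$ on a large enough ball. The same applies to $g_n(\sqrt{n/m}\,\cdot)$. Comparing variances and then means under $\chi$ shows that $A_n\to A\in(0,\infty)$ and $B_n\to B\in\R$. Consequently $\tilde G(x)=AG(\sqrt t\,x)+B$, and
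\[
[P_1\tilde\nu-(P_1\tilde G)^2](h)=A^2\,[P_t\nu-(P_tG)^2](\sqrt t\,h).
\]
Applying \eqref{eq:one} to $(\tilde G,\tilde\nu)$ gives
\begin{equation}\label{eq:t}
P_t\nu-(P_tG)^2\equiv\lim\frac{V_m}{V_n},\qquad P_tG(0)=\lim\frac{e_m-e_n}{\sqrt{V_n}} .
\end{equation}
In particular, for every $t\in(0,1]$, the function $P_t\nu-(P_tG)^2$ is a constant $c(t)$.

\emph{Step 4: The limit is linear.}
For $0<t<1$, both $u=P_tG$ and $P_t\nu$ are smooth and solve the heat equation. This gives the classical identity
\[
c'(t)=(\partial_t-\tfrac12\Delta)(P_t\nu-u^2)=|\nabla u|^2 .
\]
So for fixed $t$, $|\nabla u|$ is constant on $\R^k$. It is well known that this makes $u$ affine, and we recall the proof. Differentiating $|\nabla u|^2$ twice shows that the Hessian $H$ satisfies $\dot H=-H^2$ along the integral curves of $\nabla u$. These exist for all real times, since $\nabla u$ is bounded. The solution $H(0)(I+sH(0))^{-1}$ blows up at some real $s$ unless the symmetric matrix $H(0)$ is zero.

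Letting $t\downarrow0$ and using \eqref{eq:one}, we get $G(x)=a\cdot x$ with $a=\lim a_n$. Since $c(t)\to c(1)=1$ as $t\uparrow1$, we have $c(t)=1-|a|^2+|a|^2t$. Thus, along any sequence with $a_n\to a$, $\rho=|a|^2$ and $n/m\to t\in(0,1]$,
\begin{equation}\label{eq:flow}
\frac{V_m}{V_n}\to1-\rho+\rho t,\qquad a_m\to\frac{a\sqrt t}{\sqrt{1-\rho+\rho t}},\qquad\frac{e_m-e_n}{\sqrt{V_n}}\to0 .
\end{equation}

\emph{Step 5: The dichotomy.}
Let $F(\rho)=\rho/(2-\rho)$. By \eqref{eq:flow} and compactness,
\[
\rho_{2n}=F(\rho_n)+o(1),\qquad \max_{n\le m\le2n}\rho_m\le\rho_n+o(1).
\]
Suppose $\liminf\rho_n<\theta<1$. Since $F$ is increasing and $F(\theta)<\theta$, there is $n_0$ with $\rho_{2^jn_0}\le\theta$ for all $j$. The number $\rho^*=\limsup_j\rho_{2^jn_0}<1$ satisfies $\rho^*\le F(\rho^*)$, so $\rho^*=0$. Hence $\rho_n\to0$. The only other possibility is $\rho_n\to1$. In both cases \eqref{eq:flow} gives the stated limits of $V_m/V_n$, and iterating over dyadic ranges gives the exponents.

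It remains to identify the centering when $\rho_n\to1$. For large $n$ we have $V_{2n}\le\frac23V_n$, and $\max_{n\le m\le2n}|e_m-e_n|=o(\sqrt{V_n})$. Summing over dyadic ranges shows that $e_n$ has a limit $e_\infty$ and that $e_n-e_\infty=o(\sqrt{V_n})$. So $g(M_n)\to e_\infty$ in $L^2$. Approximate continuity and the local limit theorem give $g(M_n)\to g(\mu)$ in probability, hence $e_\infty=g(\mu)$. Finally, $\E(g_n(\zeta_n)-a_n\cdot\zeta_n)^2=1-\rho_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:IF}]
Consider the points of type (L) to which the preceding proof applies. There $|a_n|\to1$, and $a_{n+1}-a_n\to0$ by \eqref{eq:flow}. So $a_n\to1$ or $a_n\to-1$. By symmetry it suffices to treat the set $L_+$ where $a_n\to1$. Put $d_n(\mu)=\sqrt{nV_n(\mu)/\Sigma_\mu}$. For $\mu\in L_+$, Steps 2 and 4 give, uniformly over $|\mu'-\mu|\le n^{-1/2}$,
\[
e_n(\mu')-e_n(\mu)=d_n(\mu)(\mu'-\mu)+o\big(\sqrt{V_n(\mu)}\big),\qquad V_n(\mu')/V_n(\mu)\to1 .
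\]
By the theorems of Egorov and Lusin, $L_+$ is, up to a null set, a countable union of compact sets $E$ on which $g$ is continuous and $(e_n-g)/\sqrt{V_n}\to0$ uniformly. For each $\mu\in E$ we obtain
\begin{equation}\label{eq:quot}
\frac{g(\mu')-g(\mu)}{\mu'-\mu}=(1+o(1))\,d_n(\mu)\quad\text{uniformly over }\mu'\in E\text{ with }\tfrac12\le\sqrt n\,|\mu'-\mu|\le1 .
\end{equation}
So the quotient is positive for all $\mu'\in E$ close enough to $\mu$. Let $E_j$ be the closed set of $\mu\in E$ for which it is nonnegative whenever $\mu'\in E$ and $0<|\mu'-\mu|<1/j$. Intersecting each $E_j$ with closed intervals shorter than $1/j$, we cover $E$ by countably many compact sets $E'$ on which $g$ is nondecreasing.

Extend $g|_{E'}$ to a monotone function on $\R$. Almost every $\mu\in E'$ is a density point of $E'$ at which the extension has a finite derivative $\gamma(\mu)$. At such a point, for every large $n$ some $\mu'\in E'$ is admissible in \eqref{eq:quot}. Hence $d_n(\mu)\to\gamma(\mu)$. Multiplying the expansion in (L) by $\sqrt{nV_n}$ finishes the proof.
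\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(a) Let $g(x)=\sum_{j\ge1}j^{-2}\cos(2^jx)$ and $J=\log_2\sqrt n$. The terms with $j\le J$ have total standard deviation at most $\sum_{j\le J}j^{-2}2^{j-J}=O(J^{-2})$. For $J<i\le j$, the Gaussian characteristic function gives
\[
\operatorname{Cov}(\cos2^iM_n,\cos2^jM_n)=\tfrac12\mathbf 1\{i=j\}+O(e^{-4^{j-J}/8}).
\]
So the remaining terms have variance $\frac12\sum_{j>J}j^{-4}+O(J^{-4})\sim1/(6J^3)$.

(b) Let $g(x)=\sum_{j\ge1}2^{-j}\operatorname{dist}(2^jx_{\iota(j)},\mathbb Z)$, where $\iota(j)\in\{1,2\}$ has the parity of $\lfloor j^{1/7}\rfloor$. For $\mu$ uniform on a unit square, the slopes of the terms at $\mu$ are independent fair signs. Let $S_J$ be the gradient at $\mu$ of the first $J$ terms. For $i^7\le J<(i+1)^7$, one coordinate of $S_J$ does not change and is a sum of at least $(i-1)^6$ signs. It lies in $[-i,i]$ with probability $O(i^{-2})$. By Borel--Cantelli, for a.e.\ $\mu$ and all large $J$, we have $|S_J|\ge\lfloor J^{1/7}\rfloor$, and both coordinates of $\mu$ are at distance at least $2^{-J}J^{-2}$ from $2^{-J-1}\mathbb Z$.

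Take the largest $J$ with $2^JJ^4\le\sqrt n$. The first $J$ terms are affine within distance $J^2/\sqrt n$ of $\mu$, and $M_n$ falls outside this ball with probability $e^{-J^4/2}$. There are $O(\log J)$ terms with $J<j\le\log_2\sqrt n$, each $1$-Lipschitz, and the rest sum to $O(n^{-1/2})$. Hence
\[
g(M_n)-g(\mu)=S_J\cdot(M_n-\mu)+O_{L^2}(n^{-1/2}\log J).
\]
So $nV_n\sim|S_J|^2\to\infty$. Changing $n$ by a bounded factor changes $S_J$ by $O(1)$, and (L) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
By (L), the independent variables $(H_i-g(\mu))/\sqrt{V_l+\tau_n^2}$ converge in law to $\mathcal N(0,1)$, and $(V_l+\tau_n^2)/(KV_n+\tau_n^2)\to1$. The continuous mapping theorem gives both limits.

Now let $\tau_n=0$ and $\delta_{n,K}(\mu)=\E_\mu\min\{1,|S^2/(KV_n)-1|\}$. Under (L), $\lim_n\delta_{n,K}\le\sqrt{2/(K-1)}$. Fix a finite measure equivalent to Lebesgue measure. Choose increasing $n_K$ so that the points of type (L) with $\sup_{n\ge n_K}\delta_{n,K}>2/\sqrt{K-1}$ have measure at most $2^{-K}$. Set $K_n=K$ for $n_K\le n<n_{K+1}$ and apply Borel--Cantelli.
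\end{proof}

\subsection{The ReLU Network}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Here $\psi=x^2$, and the loss is $M_n(|w|-1)^2$. We show that for a.e.\ $\mu\in(8/3,3)$,
\begin{equation}\label{eq:goal}
V_n(\mu)=O(n^{-1/3})\qquad\text{and}\qquad\sup_nnV_n(\mu)=\infty .
\end{equation}
The first property excludes (S), and the second excludes the conclusion of Theorem \ref{thm:IF}. So \eqref{eq:goal} proves the theorem.

\emph{Step 1: The ensemble.}
Let $\beta=M_n-1\in(5/3,2)$. The variable $z=|w|/M_n\in[0,1]$ evolves by the tent map $F(z)=|1-\beta z|$. Its turning point is $1/\beta>1/2$, and it fixes $p=1/(1+\beta)\in(1/3,3/8)$. With $\operatorname{sign}0=1$, put
\[
z_j=F^j(1),\qquad D_j=\beta^j\prod_{i<j}\operatorname{sign}(\beta z_i-1),\qquad Q_K=\sum_{j<K}\frac{z_j}{D_j},\qquad\varrho=\sum_{j\ge0}\frac{\mathbf 1_{[0,z_j]}}{D_j}.
\]
We have $z_0=D_0=1$, $D_1>0$ and $\sum_{j\ge2}\beta^{-j}\le9/10$. So $\varrho$ and all $Q_K$, $1\le K\le\infty$, take values in $[1/10,3]$.

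The transfer operator of $F$ sends $\mathbf 1_{[0,z_j]}/D_j$ to $\mathbf 1_{[0,z_{j+1}]}/D_{j+1}$ plus a constant. It therefore sends $\varrho$ to $\varrho$ plus a constant, which is zero because integrals are preserved. Thus $\varrho/Q_\infty$ is an invariant density (cf.\ \cite{ITN}). A piecewise expanding map with one turning point has only one invariant density \cite{LY}, so it is ergodic. Birkhoff's theorem gives
\[
g(1+\beta)=(1+\beta)R(\beta),\qquad R(\beta)=\frac1{Q_\infty}\sum_{j\ge0}\frac{z_j^2}{2D_j},
\]
where $R$ is the stationary mean of $z$. Stationarity gives $(1+\beta)R=1+2\E(\beta z-1)_+$, so $R-p\ge c_0$ for an absolute $c_0>0$.

\emph{Step 2: Local expansion.}
A \emph{$K$-cylinder} is a component of the set of $\beta\in(5/3,2)$ with $\beta z_j\ne1$ for all $j<K$. On it, induction gives
\[
z_K'=D_KQ_K/\beta,\qquad(\beta z_K-1)'=D_KQ_{K+1}\neq0 .
\]
So a $K$-cylinder $J$ contains at most two $(K+1)$-cylinders. Also $|J|=O((3/5)^K)$, so $\beta^K$ varies on $J$ by a bounded factor, and $|J|=O(\beta^{-K})$. For $j\le K$, $z_j$ varies on $J$ by $O(\beta^{j-K})$. All these constants are absolute.

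Fix $\beta\in J$. Put $\Phi(z)=z^2/2-R(\beta)z$ and $S_K(\beta)=\sum_{j<K}(z_j(\beta)-R(\beta))$. For $b\in J$,
\[
Q_\infty(b)\,(R(b)-R(\beta))=\sum_{j\ge0}\frac{\Phi(z_j(b))}{D_j(b)} .
\]
The terms with $j\ge K$ sum to $O(\beta^{-K})$. The derivative in $b$ of the sum of the other terms is
\[
\sum_{j<K}\Big[\frac{(z_j(b)-R(\beta))\,Q_j(b)}{b}-\frac{j\,\Phi(z_j(b))}{b\,D_j(b)}\Big]=\frac{Q_K(b)}b\,S_K(\beta)+O(1),
\]
because $Q_j-Q_K=O(\beta^{-j})$. Integrating from $\beta$ to $b$ gives
\begin{equation}\label{eq:exp}
R(b)-R(\beta)=\theta\,S_K(\beta)\,(b-\beta)+O(\beta^{-K}),
\end{equation}
where $\theta=\theta(b,\beta,K)$ lies between two positive absolute constants.

\emph{Step 3: Upper bound.}
There are at most $2^K$ cylinders of generation $K$. By Borel--Cantelli, for a.e.\ $\beta$ and all large $K$, the $K$-cylinder of $\beta$ contains all $b$ with $|b-\beta|\le3^{-K}$. On it, \eqref{eq:exp} is $O(K\beta^{-K})=O(3^{-K/3})$. As $g$ is bounded, $|g(\mu')-g(\mu)|\le C(\mu)|\mu'-\mu|^{1/3}$ for a.e.\ $\mu$ and all $\mu'$. This gives the first part of \eqref{eq:goal}.

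\emph{Step 4: Lower bound.}
Call a $K$-cylinder \emph{cut} if $\beta z_K-1$ vanishes in it, and \emph{full} if both it and its parent are cut. Starting from any cylinder, only $O(2^{j/2})$ of its descendants $j$ generations later can be reached without meeting a full one. Each has length $O((3/5)^j)$, and $3\sqrt2/5<1$. So a.e.\ $\beta$ lies in full cylinders of arbitrarily high generation (cf.\ \cite{BM}).

In a full $K$-cylinder $J$, $z_K$ tends to $0$ at one endpoint and exceeds $1/2$ at an interior point. Between these two points there is $\beta_*$ with $z_K(\beta_*)=p(\beta_*)$, and its distance to both is at least a constant times $\beta_*^{-K}$. Then $z_j(\beta_*)=p(\beta_*)$ for all $j\ge K$. For a small absolute $\epsilon>0$ and every $\ell\ge0$, the interval
\[
J_\ell=\{b:|b-\beta_*|\le\epsilon\beta_*^{-K-\ell}\}\subset J
\]
lies in a $(K+\ell)$-cylinder. Indeed, if it lies in a $(K+j)$-cylinder with $j<\ell$, then $z_{K+j}\le3/8+O(\epsilon)<1/2$ on it, so it lies in a $(K+j+1)$-cylinder.

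We have $S_{K+\ell}(\beta_*)\le S_K(\beta_*)-c_0\ell$, so one of these two sums has absolute value at least $c_0\ell/2$. Let $I\in\{J_0,J_\ell\}$ be the corresponding interval. By \eqref{eq:exp}, the values of $g(1+\cdot)$ on the first and last quarters of $I$ differ by at least $(c_1\ell-C)|I|$, with absolute $c_1>0$ and $C$. Take $\mu\in1+I$ and $n=\lceil|I|^{-2}\rceil$. For large $K$, the variable $M_n-1$ falls in each of these quarters with probability at least an absolute $c_2>0$. Hence $nV_n(\mu)\ge c_2^2(c_1\ell-C)_+^2$.

Let $E_A=\{\beta:\sup_nnV_n(1+\beta)\le A\}$, and choose $\ell$ so that the last bound exceeds $A$. Every full cylinder of high generation then has a fixed proportion of its length outside $E_A$. By the Lebesgue density theorem, $E_A$ is null. Since $A$ is arbitrary, \eqref{eq:goal} follows.
\end{proof}

\subsection{The Quadratic Network}

Here $\psi=y$. Put $b=1+M_n$ and $u=|w|^2/N=h_w(1)$. A gradient step is $w\mapsto(b-u)w$. For $2<b\le b_*=3\sqrt3/2$, the variable $z=\sqrt{u/b}$ starts with a density on $[0,1]$ and evolves by
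\[
f_b(z)=bz(1-z^2).
\]
This is a unimodal map of $[0,1]$ with negative Schwarzian derivative and critical point $c=1/\sqrt3$. Let $\xi_j(b)=f_b^{j+1}(c)$ and $D_j=(f_b^j)'(\xi_0)$. Consider the conditions
\begin{equation}\label{eq:good}
\liminf_j\frac{\log|D_j|}j>0,\qquad\inf_j\,(j+1)^2|\xi_j-c|>0,\qquad\omega:=\sum_{j\ge0}\frac{(\partial_bf_b)(f_b^j(c))}{D_j}\ne0 .
\end{equation}
The first is the Collet--Eckmann condition. We use four known facts.
\begin{itemize}[leftmargin=2.8em]
\item[(F1)] \cite[Main Theorem]{GS} Consider a real analytic family of interval maps with nondegenerate interior critical points. Suppose one map has only repelling cycles and satisfies $\sum_j|D_j|^{-1}<\infty$ and $\omega\ne0$ at each critical point. Then its parameter is a density point of the parameters satisfying \eqref{eq:good}.
\item[(F2)] \cite{dMvS,NS} If $f_b$ has an attracting cycle in $[0,1]$, it attracts almost every point of $[0,1]$. If $f_b$ is Collet--Eckmann, all its cycles are repelling, and some iterate $f_b^r$ is a topologically exact unimodal map of a closed interval $\Lambda$ with $c$ in its interior. Exact means that every nondegenerate subinterval is eventually mapped onto $\Lambda$.
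\item[(F3)] \cite[Corollary A]{RL} For such an exact Collet--Eckmann map, there are $\eta>0$ and $\lambda>1$ such that every component of the $j$-th preimage of an interval of length at most $\eta$ has length at most $\lambda^{-j}$. Hence an interval $A\subset\Lambda$ is mapped onto $\Lambda$ in $O(1+\log(1/|A|))$ steps.
\item[(F4)] \cite{FRL} For a polynomial of degree at least two over a number field, finite Galois-invariant sets of periodic points with cardinality tending to infinity equidistribute to the equilibrium measure of the Julia set.
\end{itemize}

\begin{lemma}\label{lem:cycles}
If $b\in(2,b_*)$ is transcendental, then only finitely many cycles of $f_b$ in $(0,1)$ can share a given average of $z^2$.
\end{lemma}

\begin{proof}
Suppose infinitely many such cycles share the average $A$ of $u=bz^2$. In the variable $u$ they are cycles of $F_b(u)=u(b-u)^2$. Along each, $\prod_i(b-u_i)=1$ with positive factors. By the AM--GM inequality, $A\le b-1<2b/3$. We show that $A=2b/3$.

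The periodic points of $F_b$, and $A$, lie in the integral closure of $\mathbb Q[b]$ in $\mathbb C$. For each integer $q\ge4$, the substitution $b\mapsto q$ extends to a homomorphism from this ring to $\overline{\mathbb Q}$. Let $A_q$ be the image of $A$. One critical point of $F_q$ maps to the repelling fixed point $0$, and the other maps to $4q^3/27>q+1$ and escapes. So $F_q$ has no parabolic cycle, each $F_q^j(u)-u$ has simple roots, and the homomorphism is injective on periodic points.

Thus $F_q$ has infinitely many cycles with average $A_q$, and their Galois conjugates over $\mathbb Q(A_q)$ have the same average. By (F4), $A_q$ is the mean of the equilibrium measure. That measure is invariant under averaging over preimages, and the three preimages of any point have mean $2q/3$. So $A_q=2q/3$. The constant term of the minimal polynomial of $A-2b/3$ is then an element of $\mathbb Q[b]$ vanishing at every $q\ge4$. It is zero, so $A=2b/3$.
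\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
For $b$ near $b_*$, $f_b$ maps $[-1.1,1.1]$ into itself. At $b_*$ we have $\pm c\mapsto\pm1\mapsto0$, and $0$ is a repelling fixed point. So all cycles are repelling, $\sum_j|D_j|^{-1}<\infty$, and $\omega=\pm1/b_*$. By (F1), the transcendental $b_0\in(2,b_*)$ satisfying \eqref{eq:good} have density one on the left of $b_*$. Fix one, and let $\mu=b_0-1$ and $f=f_{b_0}$. Below, $D_j$, $\xi_j$ and $\omega$ are evaluated at $b_0$ unless stated otherwise, and constants may depend on $b_0$. We construct two parameter intervals near $b_0$ on which the ensemble takes different values.

\emph{Step 1: Distortion.}
Take $r$ and $\Lambda$ from (F2). Let $K$ be the first index with $K\equiv-1\pmod r$ and $|D_K|\ge\sqrt n$. Then $K\asymp\log n$, $\xi_K\in\Lambda$, and $|D_j|=O(\sqrt n)$ for $j\le K$. Put $\delta=K^{-4}n^{-1/2}$. We claim that for $|b-b_0|\le\delta$, $|y-\xi_0|\le\delta$ and $j\le K$, the points $y_j=f_b^j(y)$ satisfy
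\begin{equation}\label{eq:dist}
\partial_yy_j=(1+O(1/K))D_j,\qquad|\partial_by_j|=O(|D_j|),\qquad|y_j-\xi_j|=O(K^{-4}).
\end{equation}
Suppose the last bound holds for all $i<j$. Then \eqref{eq:good} gives $f_b'(y_i)/f'(\xi_i)=1+O(K^{-2})$, which proves the first bound. For large $K$ the ratios $\partial_yy_i/D_i$ lie in $[1/2,2]$. So the identity
\[
\partial_by_j=\partial_yy_j\sum_{i<j}\frac{(\partial_bf_b)(y_i)}{\partial_yy_{i+1}}
\]
proves the second bound with a constant depending only on $\sum_i|D_i|^{-1}$. Integrating in $y$ and $b$ proves the third with a fixed constant, which closes the induction.

The same identity gives $\xi_K'(b)=(\omega+o(1))D_K$ uniformly. Hence $\{\xi_K(b):|b-b_0|\le\delta/2\}$ contains a closed interval $A\subset\Lambda$ of length at least a constant times $K^{-4}$. By (F3), $f^{m_1}(A)=\Lambda$ for some $m_1=O(\log K)$.

\emph{Step 2: Two periodic critical orbits.}
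By exactness, $\Lambda$ has infinitely many periodic points in its interior. By Lemma \ref{lem:cycles}, two of them have different cycle averages $\alpha_1\ne\alpha_2$ of $z^2$. Fix small closed neighborhoods $U_1,U_2\subset\Lambda$ of these points, and $m_0$ with $f^{m_0}(U_i)=\Lambda$. Choose a common multiple $\ell=O(\log K)$ of the two periods with $\ell|\alpha_1-\alpha_2|\ge m_1+\log K$. Let $B_i\subset U_i$ be the pullback of $U_i$ by $f^\ell$ along the $i$-th cycle. The cycle is repelling, so the sum of $z^2$ over $\ell$ steps from any point of $B_i$ is $\ell\alpha_i+O(1)$.

Pick closed intervals $A_i\subset A$ with $f^{m_1}(A_i)=B_i$, and set $m=m_1+\ell+m_0$. Then $f^m(A_i)=\Lambda$. Since $|f_b'|\le6$, for $j\le m$ and $|b-b_0|\le\delta$ we have $|f_b^j-f^j|\le6^m\delta=n^{-1/2+o(1)}$ on $[0,1]$. By the intermediate value theorem, there are $b_i$ with
\[
|b_i-b_0|\le\delta/2,\qquad\xi_K(b_i)\in A_i,\qquad\xi_{K+m}(b_i)=c .
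\]
So $f_{b_i}^p(c)=c$ for $p=K+m+1$. Compare the two sums $\sum_{j<p}\xi_j(b_i)^2$. Their first $K$ terms differ by $O(K^{-3})$ in total, and the next $m_1$ by at most $m_1$. The next $\ell$ differ by $\ell|\alpha_1-\alpha_2|+O(1)$, and the rest by $O(1)$. For large $n$, the two cycle averages therefore differ by at least $1/p$.

\emph{Step 3: Two windows.}
Let $L=C6^m\sqrt n$ for a large constant $C$, and let $|z-c|\le1/(2L)$ and $|b-b_i|\le1/(4L^2)$. Then \eqref{eq:dist} applies to $y=f_b(z)$ and gives
\[
|\partial_zf_b^j(z)|\le L|z-c|,\qquad|\partial_bf_b^j(z)|\le L\qquad(1\le j\le p).
\]
Hence $|f_b^j(z)-f_{b_i}^j(c)|\le3/(8L)$, and $f_b^p$ contracts the interval $|z-c|\le1/(2L)$ into itself. So $f_b$ has an attracting cycle that stays within $1/L$ of the critical cycle of $f_{b_i}$. By (F2), $g(b-1)$ is $b$ times the average of $z^2$ along this cycle.

The values of $g$ on the two windows thus lie in two intervals separated by at least $1/(2p)$. One of these intervals is at distance at least $1/(4p)$ from $e_n$. Each window has length $1/(2L^2)$ and lies within $n^{-1/2}$ of $b_0$, so $1+M_n$ falls in it with probability at least $c'\sqrt n/L^2$ for a constant $c'>0$. Therefore
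\[
V_n\ge\frac{c'\sqrt n}{16p^2L^2}\ge n^{-1/2}(\log n)^{-C(\mu)},
\]
because $p=O(\log n)$ and $m=O(\log\log n)$.
\end{proof}

\end{document}
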